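# A short proof of the classification of finite learning teams with success ratio $\frac12$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $2m$ machines read the values of a computable function, that each may conjecture one program, and that at least $m$ of the conjectures must be correct. Jain, Sharma, and Velauthapillai proved that the power of such a team depends only on the parity of $m$:

- for odd $m$, it equals that of 2 machines of which 1 must succeed;
- for even $m$, it equals that of 4 machines of which 2 must succeed, and this is strictly greater.

This paper gives a short, self-contained proof of the whole theorem. A single argument replaces the two simulations of the original proof. A team is described by an integer flow on the tree of inputs, the flow is rounded by majority rule, and the rounded flow is turned back into a team. Parity matters only because a vote among an even number of voters can be tied.

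## 1 Introduction

Imagine a learner that is shown $f(0), f(1), \ldots$ and has one chance to name a program for $f$. This is *finite identification*, which goes back to Gold [Gol67]. When $n$ learners attempt the task and $m$ of them must succeed, one speaks of a team with *success ratio* $m/n$. The collection of classes learnable in this way is written $\mathbf{Team}^m_n\mathbf{Fin}$.

Above $\frac12$, the ratio alone determines the power of a team, by work of Freivalds [Fre79] and of Daley, Pitt, Velauthapillai, and Will [DPVW91]. Jain, Sharma, and Velauthapillai [JSV95] found that this fails at $\frac12$. Their main theorem states that

$$\mathbf{Team}^1_2\mathbf{Fin}\subset\mathbf{Team}^2_4\mathbf{Fin},\qquad
\mathbf{Team}^m_{2m}\mathbf{Fin}=\begin{cases}\mathbf{Team}^1_2\mathbf{Fin}&\text{if } m \text{ is odd},\\ \mathbf{Team}^2_4\mathbf{Fin}&\text{if } m \text{ is even}.\end{cases}$$

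The difficulty lies in the equalities. In [JSV95], each parity has its own simulation, built from programs that run in stages, monitor one another, and cooperate in a way that depends on a case analysis. Later tools for comparing teams include the reductions of Daley and Kalyanasundaram [DK95] and the games of Ambainis, Apsītis, Freivalds, and Smith [AAFS01]. The even case also follows from the stronger simulation result that 2 machines out of 4 can match any probabilistic learner with success probability $\frac12$; see the survey [Amb99]. None of these results is used below.

We obtain both equalities, in both directions, from one statement:

$$\mathbf{Team}^m_{2m}\mathbf{Fin}\subseteq\mathbf{Team}^k_{2k}\mathbf{Fin}\quad\text{whenever $m$ is odd or $k$ is even.}$$

Its proof separates the programming from the counting. Lemma 1 shows that, to build a team, it is enough to say *how many* programs should pass through each input sequence, subject to a conservation law. Lemma 2 supplies these numbers by a one-line formula.

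Several ingredients have earlier sources. The conservation law is the inequality in Kummer's tree labelings [Kum94], in the form given by Ambainis [Amb05], who uses it for learners whose conjectures are always total. Here conjectures may diverge, so the numbers can only be approximated from below. Lemma 1, which handles this, is an integer analog of Levin's construction of a probabilistic machine from a semimeasure [ZL70]. The thresholds at which our machines make their conjectures are those of [JSV95]. So is the strategy of splitting twice that separates the two classes. We carry it out on a tree similar to those of [Kum94], which avoids the recursion theorem. The contribution of this paper is the rounding of flows, which we have not found in earlier work.

Section 2 fixes the definitions, and Section 3 contains the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $N=\{0,1,2,\ldots\}$, and let $\varphi_p$ be the partial function computed by program $p$ in a fixed acceptable programming system. We use $\subset$ for proper inclusion.

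SEQ is the set of finite sequences over $N$, and $\Lambda$ is the empty sequence. A sequence $\sigma$ has length $|\sigma|$ and counts as a prefix of itself. Its *children* are the sequences $\sigma x$ with $x\in N$. We write $f[t]$ for $(f(0),\ldots,f(t-1))$. A program $p$ *extends* $\sigma$ if $\varphi_p(x)$ is defined and equals $\sigma(x)$ for every $x<|\sigma|$.

A function $w:\mathrm{SEQ}\to N$ is *lower semicomputable* if the set $\{(\sigma,i)\mid i\le w(\sigma)\}$ is recursively enumerable.

### 2.2 Finite Function Identification

**Definition 1** [Gol67] A *machine* is a total computable map $\mathbf M:\mathrm{SEQ}\to N\cup\{\perp\}$. Its values in $N$ are called *conjectures*. The machine *identifies* a recursive function $f$ if the sequence $\mathbf M(f[0]),\mathbf M(f[1]),\ldots$ has the form $\perp,\ldots,\perp,p,p,p,\ldots$ with $\varphi_p=f$.

A machine loses nothing by repeating its first conjecture forever, so we assume that all machines do so.

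### 2.3 Finite Function Identification by Teams

**Definition 2** Let $1\le m\le n$. A class $\mathcal C$ of recursive functions belongs to $\mathbf{Team}^m_n\mathbf{Fin}$ if there are machines $\mathbf M_1,\ldots,\mathbf M_n$ such that each $f\in\mathcal C$ is identified by $\mathbf M_j$ for at least $m$ indices $j$.

Machines and their conjectures are always counted with multiplicity.

## 3 Results

We begin with the separation and then turn to the simulation.

**Theorem 1** [JSV95] $\mathbf{Team}^2_4\mathbf{Fin}\not\subseteq\mathbf{Team}^1_2\mathbf{Fin}$.

Informally, the first value of a function names a pair of opponents. The function continues with zeros, except that it forks once for each conjecture of an opponent. Each fork can be used to refute one opponent. A team that starts with two programs, on the other hand, loses only one of them at each fork.

PROOF. Fix an effective list of all pairs of partial computable maps from SEQ to $N\cup\{\perp\}$. For a nonempty $\sigma$, let $q(\sigma)$ be the number of members of pair $\sigma(0)$ that return a conjecture on some prefix of $\sigma$ within $|\sigma|$ steps. Let $r(\sigma)$ be the number of nonzero entries of $\sigma$ in positions other than $0$. Call $\sigma$ a *fork* if $r(\sigma)<q(\sigma)$.

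Generate a decidable set $T$ from the sequences of length 1 by giving each fork $\sigma$ the children $\sigma1$ and $\sigma2$, and every other $\sigma$ the child $\sigma0$. Let $\mathcal C$ be the set of infinite paths through $T$. Passing a fork raises $r$ by one, and $q\le2$. Hence each path has at most two forks, is eventually zero, and is therefore recursive.

*Two machines out of four succeed on $\mathcal C$.* For $\sigma\in T$ and $i\in\{1,2\}$, let $g_i^\sigma$ be the path through $\sigma$ that chooses $i$ at every fork from $\sigma$ onward. A program for it can be computed from $\sigma$ and $i$.

On input $f\in\mathcal C$, two machines conjecture $g_1^{f[1]}$ and $g_2^{f[1]}$. Whenever $f$ leaves a fork $\sigma$ through $\sigma i$, one further machine conjectures $g_{3-i}^{\sigma i}$. This uses at most four machines. Since $g_i^{\sigma i}=g_i^\sigma$, induction on $t\ge1$ shows that $g_1^{f[t]}$ and $g_2^{f[t]}$ are conjectured by two different machines. Once no fork remains, both functions equal $f$.

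*No pair succeeds on $\mathcal C$.* Given two machines, build a path $f$ whose first value is their index in the list, marking one machine at each fork as follows. On arrival at a fork $\sigma$, exactly $r(\sigma)<q(\sigma)$ machines are marked. So some unmarked machine is counted by $q(\sigma)$. Mark it, and move to one of $\sigma1,\sigma2$ that its conjecture does not extend. These choices need not be effective, since every path lies in $\mathcal C$.

The marked machines are wrong on $f$. An unmarked machine makes no conjecture on $f$, for otherwise $f[t]$ would be a fork for all large $t$. Thus neither machine identifies $f$. ∎

The simulation needs one definition and two lemmas. In the definition, think of $c(\sigma)$ as the number of programs created at $\sigma$, and of $w(\sigma)$ as the number that arrive from the parent of $\sigma$.

**Definition 3** A *flow* is a pair of functions $c,w:\mathrm{SEQ}\to N$ such that $c$ is computable, $w$ is lower semicomputable, $w(\Lambda)=0$, and

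$$\sum_{x\in N}w(\sigma x)\le c(\sigma)+w(\sigma)\qquad\text{for all }\sigma.\tag{1}$$

**Lemma 1** *Let $1\le k\le n$, let $(c,w)$ be a flow, and let $\mathcal C$ be a class of recursive functions. Suppose that each $f\in\mathcal C$ satisfies $\sum_t c(f[t])\le n$, and $w(f[t])\ge k$ for all large $t$. Then $\mathcal C\in\mathbf{Team}^k_n\mathbf{Fin}$.*

PROOF. The *slots* at $\sigma$ are the pairs $(\sigma,i)$ with $1\le i\le c(\sigma)+w(\sigma)$. Those with $i\le c(\sigma)$ are *sources*. Uniformly in $\sigma$, we can enumerate without repetition all the non-source slots at the children of $\sigma$. Let $\mathrm{next}(\sigma,i)$ be the $i$th slot in this enumeration, if there is one. This is a partial computable function. By (1), the length of the enumeration is at most the number of slots at $\sigma$. So every non-source slot at a child of $\sigma$ equals $\mathrm{next}(s)$ for some slot $s$ at $\sigma$.

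The *orbit* of a source $s$ is $s,\mathrm{next}(s),\mathrm{next}(\mathrm{next}(s)),\ldots$, continued as long as it is defined. Let $P(s)$ be the program that, on input $x$, follows this orbit to a slot at some $\tau$ with $|\tau|>x$ and returns $\tau(x)$. An orbit always moves from parent to child, so $P(s)$ extends every sequence that the orbit visits.

All slots at $\Lambda$ are sources. By induction on $|\tau|$, every slot at $\tau$ therefore lies on the orbit of a source at a prefix of $\tau$. An orbit contains at most one slot at $\tau$. Consequently,

$$P(s)\text{ extends }\tau\text{ for at least }w(\tau)\text{ sources }s\text{ at prefixes of }\tau.\tag{2}$$

For $1\le j\le n$, machine $j$ lists the sources $(\sigma,i)$ at prefixes of its input, ordered by $|\sigma|$ and then by $i$. It outputs $P(s)$ for the $j$th source $s$, or $\perp$ if there is none. This is computable because $c$ is, and no conjecture is ever changed.

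Let $f\in\mathcal C$. There are at most $n$ sources along $f$, so each has its own machine. A program that does not compute $f$ extends only finitely many prefixes of $f$. We may thus choose $t$ such that $w(f[t])\ge k$ and no incorrect conjecture on $f$ extends $f[t]$. By (2), at least $k$ conjectures are correct. ∎

We next describe the rounding. Fix $m,k\ge1$ with $m$ odd or $k$ even. For integers $0\le x\le m$, put

$$h(x)=\begin{cases}0&\text{if }x<m/2,\\ k/2&\text{if }x=m/2,\\ k&\text{if }x>m/2.\end{cases}$$

The parity assumption makes $h$ integer valued, and it has no other use. The function $h$ is nondecreasing and satisfies

$$h(x)+h(m-x)=k,\qquad\qquad h(x)+h(y)\le h(x+y)\quad\text{for }x+y\le m.\tag{3}$$

The equality is immediate. The inequality follows from monotonicity if $h(x)$ or $h(y)$ is zero. Otherwise $x=y=m/2$, and both sides equal $k$.

For integers $b,v$ with $-m\le b\le m$ and $0\le v\le m+b$, define

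$$G(b)=\begin{cases}k+h(b)&\text{if }b\ge0,\\0&\text{otherwise,}\end{cases}
\qquad
F(b,v)=\begin{cases}h(b)+h(v-b)&\text{if }0\le b\le v,\\0&\text{otherwise.}\end{cases}$$

The intended meaning is as follows. When the given team has made $m+b$ conjectures, $v$ of which extend the input, the new team will have made $G(b)$ conjectures, at least $F(b,v)$ of which extend the input. Observe that $G$ is nondecreasing with values in $\{0,\ldots,2k\}$, and that $F$ is nondecreasing in $v$ with $F(b,0)=0$.

**Lemma 2** *Whenever the arguments lie in the ranges above:*

(a) $F(b,u)+F(b,v)\le F(b,u+v)$;

(b) $F(b+d,v+d)\le F(b,v)+G(b+d)-G(b)$ *for* $d\ge0$;

(c) $F(b,v)\ge k$ *for* $v\ge m$.

PROOF. (a) If a term on the left is zero, use monotonicity. Otherwise $u-b$, $b$, and $v-b$ are nonnegative, and their sum $u+v-b$ is at most $m$. By (3), the left side is

$$h(b)+\bigl[h(u-b)+h(b)+h(v-b)\bigr]\le h(b)+h(u+v-b)=F(b,u+v).$$

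(b) The right side is nonnegative, so assume that the left side is positive. Then $b+d\ge0$ and $v\ge b$, and the left side is $h(b+d)+h(v-b)$. If $b\ge0$, the right side has the same value. If $b<0$, the right side is $h(b+d)+k$, which is at least as large.

(c) Since $m\le v\le m+b$, we have $0\le b\le m\le v$. Hence $F(b,v)\ge h(b)+h(m-b)=k$. ∎

**Theorem 2** *Let $m,k\ge1$. If $m$ is odd or $k$ is even, then $\mathbf{Team}^m_{2m}\mathbf{Fin}\subseteq\mathbf{Team}^k_{2k}\mathbf{Fin}$.*

The plan is to count the conjectures of the given team and round the counts. Parts (a) and (b) of Lemma 2 preserve the conservation law, and part (c) preserves success.

PROOF. Let $\mathbf M_1,\ldots,\mathbf M_{2m}$ witness $\mathcal C\in\mathbf{Team}^m_{2m}\mathbf{Fin}$. For each $\sigma$, define $b(\sigma)$, $v(\sigma)$, and $d(\sigma)$ as follows:

- $m+b(\sigma)$ is the number of machines that make a conjecture on a proper prefix of $\sigma$;
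- $v(\sigma)$ is the number of those machines whose conjecture extends $\sigma$;
- $d(\sigma)$ is the number of machines that make a conjecture on $\sigma$ but on no proper prefix.

Then $b$ and $d$ are computable, $v$ is lower semicomputable, $-m\le b\le m$, and $0\le v\le m+b$. Moreover,

$$b(\sigma x)=b(\sigma)+d(\sigma),\qquad\qquad\sum_x v(\sigma x)\le v(\sigma)+d(\sigma).\tag{4}$$

The inequality holds because a machine counted by $v(\sigma x)$ is counted by $v(\sigma)$ or by $d(\sigma)$, and its conjecture extends at most one child of $\sigma$. Now set

$$c(\sigma)=G\bigl(b(\sigma)+d(\sigma)\bigr)-G\bigl(b(\sigma)\bigr),\qquad\qquad w(\sigma)=F\bigl(b(\sigma),v(\sigma)\bigr).$$

The function $c$ is computable and nonnegative. The function $w$ is lower semicomputable because $F$ is nondecreasing in its second argument, and $w(\Lambda)=F(-m,0)=0$.

To verify (1), write $b,v,d$ for the values at $\sigma$. By (4), the sums below have only finitely many nonzero terms. Using (4), Lemma 2(a) with monotonicity, and then Lemma 2(b), we get

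$$\sum_x w(\sigma x)=\sum_x F\bigl(b+d,\,v(\sigma x)\bigr)\le F(b+d,\,v+d)\le w(\sigma)+c(\sigma).$$

So $(c,w)$ is a flow.

Let $f\in\mathcal C$. By (4), $c(f[t])=G(b(f[t+1]))-G(b(f[t]))$, so the sum $\sum_t c(f[t])$ telescopes and is at most $2k$. At least $m$ machines identify $f$, so $v(f[t])\ge m$ for all large $t$. For these $t$, Lemma 2(c) gives $w(f[t])\ge k$. By Lemma 1, $\mathcal C\in\mathbf{Team}^k_{2k}\mathbf{Fin}$. ∎

**Corollary 1** [JSV95] *For $m\ge1$, the collection $\mathbf{Team}^m_{2m}\mathbf{Fin}$ equals $\mathbf{Team}^1_2\mathbf{Fin}$ if $m$ is odd, and equals $\mathbf{Team}^2_4\mathbf{Fin}$ if $m$ is even. Furthermore, $\mathbf{Team}^1_2\mathbf{Fin}\subset\mathbf{Team}^2_4\mathbf{Fin}$.*

PROOF. When $m$ and $k$ have the same parity, Theorem 2 applies in both directions. It also applies with $m=1$ and $k=2$, and that inclusion is proper by Theorem 1. ∎

## 4 Conclusions

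Corollary 1 contains Theorems 3, 4, and 5 of [JSV95], which make up the complete classification at success ratio $\frac12$. In the proof given here, all cooperation between programs comes from the shared function $\mathrm{next}$. The case analysis of the original simulations is replaced by the properties (3) of majority rule. Lemma 1 holds for every success ratio, so it is natural to ask which of the known simulations below $\frac12$ can also be obtained by rounding a flow.
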